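\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\def\Uad{U_{\rm ad}}
\def\Jl{\underline{J}}
\def\err{{\rm err}}
\def\dist{{\rm dist}}
\def\E{\mathbb{E}}
\def\T{\mathcal{T}}
\def\eps{\varepsilon}

\title{Sharp estimates for the solver work in elliptic optimal control problems with energy norm tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the state equation has to be solved in linear elliptic control problems with energy norm tracking. The admissible set is any closed convex set, bounded if the control cost vanishes. States of admissible controls come from a black-box solver, which charges $c(\eta)$ for the tolerance $\eta$. Only these charges are counted. It is assumed that $c$ grows between two positive powers of $1/\eta$ and that the singular values of the control-to-state map are $O(j^{-p})$, $p\ge0$. A randomized method gives a guaranteed cost gap $\eps^2$ for expected work of order
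\[
\Big(\sum_{1\le 4^i\le n}2^i\sqrt{c(2^i\eps)}\Big)^2,
\]
where $n$ is an explicit iteration count of conjugate gradient type. For $n\ge4^6$, no method does better on this class, even under box constraints. If $c(\eta)=\eta^{-\gamma}$ and $\gamma\ne2$, a deterministic method attains the same bound. For $\gamma>2$ the bound is the price of a bounded number of solves, whatever the admissible set and the control cost. Finally, for the Poisson equation, suppose that every admissible state can be approximated with error $MN^{-s}$ by $N$ bisections adapted to it. Then an adaptive method finds a single mesh with $O(N)$ new elements and a guaranteed cost gap $O(M^2N^{-2s})$, up to a logarithmic factor if $s\ge1/2$.
\end{abstract}

\section{Introduction}

This paper presents matching upper and lower estimates for the work needed to solve an elliptic optimal control problem when the state equation can only be solved approximately. Functional a posteriori estimates enclose the cost functional without exact states \cite{GHR,Repin,Wolfmayr}. Mali \cite{Mali} derived such bounds for energy norm tracking and an arbitrary closed convex admissible set, and showed that the gap $J(v)-J(u)$ is a natural squared error. More efficient methods and adaptively generated subspaces were left there for further study. Two questions are treated here: how much solver work is needed to close the gap to $\eps^2$, and how large the mesh has to be.

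Let $n$ be the iteration count defined in (\ref{eq:n}), which grows without bound as the control cost and $\eps$ tend to zero. Performing $n$ solves with the tolerance $\eps$ would cost $n\,c(\eps)$. For the price $c(\eta)=\eta^{-\gamma}$, Theorems \ref{th:rand} and \ref{th:low} show that the optimal worst-case work has, for $n\ge4^6$, the order
\begin{equation}\label{eq:three}
n^{1-\gamma/2}c(\eps)\quad(\gamma<2),\qquad
(\log n)^2c(\eps)\quad(\gamma=2),\qquad
c(\eps)\quad(\gamma>2).
\end{equation}
The method enriches a Galerkin space by the states of the discrete optimal controls. Most of these states are computed very roughly, and the controls are averaged. Galerkin orthogonality makes the errors of the rough solves average out like independent random variables.

Enrichment by current states is a standard tool of model reduction \cite{AH,KV}. With exact products, iteration counts depending on the spectrum are known for quadratic problems \cite{AL,Liu} and for composite saddle point problems \cite{KOS}. For general smooth convex functions, accelerated methods necessarily accumulate the errors of an inexact oracle \cite{DGN}. Tolerance schedules for given first-order methods are optimized in \cite{VG}. The expression in the abstract has the form of the multilevel Monte Carlo cost formula \cite{Giles}. The random truncation used in Theorem \ref{th:rand} is that of \cite{RG}, and it has been combined with stochastic gradient methods, e.g., in \cite{HCH}. The contribution here is that this expression, cut off at the spectral count $n$, is the exact order of complexity of a deterministic control problem. Moreover, for power prices with $\gamma\neq2$ it is attained without randomness.

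Optimal rates of adaptive finite elements are proved in \cite{GY} for box constraints, a fixed positive control cost and a sufficiently fine initial mesh. Theorem \ref{th:mesh} is of a different kind. It assumes approximability of all admissible states rather than of the optimal one, but the admissible set may be nonlocal, no fineness of the initial mesh is needed, and the constant is independent of the control cost.

In Section \ref{se:mod}, the problem, the solver and the reduced problems are defined. Section \ref{se:est} contains the estimates for averaged controls and both estimates for the work. Adaptive meshes and examples are discussed in Section \ref{se:mesh}.

\section{Elliptic optimal control problem}\label{se:mod}

\subsection{Definitions}

Let $V$ and $U$ be real Hilbert spaces. The inner product of $V$ is the bilinear form $a$ of the state equation, and $\en{q}^2:=a(q,q)$. Distances in $V$ and the orthogonal projection $P_X$ onto a subspace $X$ refer to this inner product. The inner product and the norm of $U$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Given $\ell\in V^*$ and a bounded linear operator $B:U\to V^*$, the state $y(v)\in V$ solves
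\[
a(y(v),q)=\langle\ell+Bv,q\rangle,\quad\forall q\in V.
\]
Write $y(v)=y(0)+Sv$. The adjoint satisfies $(S^*q,v)=\langle Bv,q\rangle$, so its evaluation does not involve the state equation. The singular values (approximation numbers) of $S$ are assumed to satisfy
\begin{equation}\label{eq:sing}
\sigma_j(S)\le\sigma j^{-p},\quad j\ge1,
\end{equation}
where $\sigma>0$ and $p\ge0$. For $p=0$ this only means that $S$ is bounded.

Let $\Uad\subset U$ be non-empty, closed and convex, with diameter at most $R\in(0,\infty]$. The cost functional is
\[
J(v):=\en{y(v)-y^d}^2+\alpha\|v-u^d\|^2,
\]
where $\alpha\ge0$, and $R<\infty$ if $\alpha=0$. The weight operator of \cite{Mali} is absorbed in the norm of $U$. After replacing $\ell$ by $\ell-a(y^d,\cdot)$, it is assumed throughout that $y^d=0$. Let $u$ minimize $J$ over $\Uad$. The error quantity of \cite[Th.~3.4]{Mali} is
\[
\err^2(v):=J(v)-J(u)=\en{y(v)-y(u)}^2+\alpha\|v-u\|^2+\langle J'(u),v-u\rangle,
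\]
and the minorant of the cost functional is
\begin{equation}\label{eq:min}
\Jl(v,q):=2\langle\ell+Bv,q\rangle-\en{q}^2+\alpha\|v-u^d\|^2=J(v)-\en{y(v)-q}^2 .
\end{equation}
Set $D(q):=\min_{v\in\Uad}\Jl(v,q)$. If $v\in\Uad$ and $\en{y(v)-\tilde y}\le\eta$, then
\begin{equation}\label{eq:cert}
D(q)\le J(u)\le J(v)\le\Jl(v,\tilde y)+\eta^2,\quad\forall q\in V.
\end{equation}
A control $v$ is \emph{certified with accuracy} $\eps$ if $q,\tilde y,\eta$ are provided for which the outer terms differ by at most $\eps^2$. Then $\err(v)\le\eps$.

\subsection{Solver and work}

A \emph{solver} receives $v\in\Uad$ and $\eta>0$, and returns some $\tilde y\in V$ with $\en{y(v)-\tilde y}\le\eta$. Any conforming method stopped by a functional error majorant \cite{Repin} is of this type. The reply may depend in an arbitrary deterministic way on the problem and on the earlier calls. The price $c(\eta)>0$ of a call is non-increasing in $\eta$, and
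\begin{equation}\label{eq:price}
2^{\gamma_0}c(2\eta)\le c(\eta)\le2^{\gamma_1}c(2\eta),\qquad 0<\gamma_0\le\gamma_1 .
\end{equation}

A \emph{method} knows $U,\Uad,u^d,\alpha,R,\sigma,p$ and $c$. From a reply $\tilde y$ it learns $S^*\tilde y$, $\langle\ell,\tilde y\rangle$ and the inner products of $\tilde y$ with all replies so far. These are the data of a Galerkin method, and there is no other access to $a$, $B$ or $\ell$. The \emph{work} is the sum of the prices paid. Other computations, in particular the solution of the reduced problems below, are not charged.

For $\delta>0$, let
\begin{equation}\label{eq:n}
\kappa(\delta):=\alpha+\frac{\delta^2}{R^2},\qquad
n(\delta)=4^{I(\delta)}:=\min\Big\{n\in\{1,4,4^2,\dots\}:\ \frac{\sigma n^{-p}}{\sqrt{\kappa(\delta)}}\le n\Big\}.
\end{equation}
Thus $n$ is about the square root of the condition number that remains when $n$ singular values are deflated. Define
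\begin{equation}\label{eq:W}
W(\delta):=\Big(\sum_{i=0}^{I(\delta)}2^i\sqrt{c(2^i\delta)}\Big)^2 .
\end{equation}
Since $I(2\delta)\le I(\delta)\le I(2\delta)+1$, condition (\ref{eq:price}) yields
\begin{equation}\label{eq:Wdouble}
2^{\gamma_0}W(2\delta)\le W(\delta)\le(2+2^{\gamma_1/2})^2\,W(2\delta).
\end{equation}
For power prices, $W(\eps)$ has the order given in (\ref{eq:three}).

\subsection{Reduced problems}

Fix $v^\circ\in\Uad$ and $\delta>0$, and write $\kappa=\kappa(\delta)$. Let $J^\delta,\Jl^\delta,D^\delta$ be defined as $J,\Jl,D$, but with the term
\[
\delta^2R^{-2}\|v-v^\circ\|^2-\delta^2\in[-\delta^2,0]
\]
added to $J$ and $\Jl$. For a finite dimensional subspace $X\subset V$, the \emph{reduced problem} is
\begin{equation}\label{eq:red}
L_X:=\min_{v\in\Uad}\ \max_{q\in X}\ \Jl^\delta(v,q).
\end{equation}
The inner maximum is attained at $q=P_Xy(v)$, so this is the variational discretization \cite{Hinze} of $J^\delta$. Its minimizer $v_X$ is unique, since $\kappa>0$. Set
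\[
q_X:=P_Xy(v_X),\qquad r_X:=y(v_X)-q_X\perp X .
\]

\begin{Proposition}\label{pr:red}
It holds that $L_X=D^\delta(q_X)=\max_XD^\delta$. For all $q,z\in V$,
\begin{align}
D^\delta(q)\le\Jl^\delta(v_X,q)&=L_X+2a(r_X,q)-\en{q-q_X}^2,\label{eq:up}\\
D^\delta(q_X+z)&\ge L_X+2a(r_X,z)-\en{z}^2-\kappa^{-1}\|S^*z\|^2.\label{eq:down}
\end{align}
\end{Proposition}

\begin{proof}
By (\ref{eq:min}), $L_X=J^\delta(v_X)-\en{r_X}^2$, and (\ref{eq:up}) follows by expanding $\en{r_X-(q-q_X)}^2$. The function minimized in (\ref{eq:red}) equals
\[
\Jl^\delta(v,q_X)+\en{P_Xy(v)-q_X}^2,
\]
and the derivative of the last term vanishes at $v_X$. Hence $v_X$ also minimizes the quadratic function $\Jl^\delta(\cdot,q_X)$ over $\Uad$, and
\[
\Jl^\delta(v,q_X)\ge L_X+\kappa\|v-v_X\|^2,\quad\forall v\in\Uad .
\]
Together with (\ref{eq:up}), this gives the first assertion. Minimizing the identity
\[
\Jl^\delta(v,q_X+z)=\Jl^\delta(v,q_X)+2(v-v_X,S^*z)+2a(r_X,z)-\en{z}^2
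\]
with respect to $v$ gives (\ref{eq:down}).
\end{proof}

\section{Estimates}\label{se:est}

\subsection{Estimates for averaged controls}

Let $X_1\subset\dots\subset X_m$ be finite dimensional subspaces. The quantities of the reduced problem on $X_k$ are denoted by $v_k,q_k,r_k,L_k$, and their arithmetic means by $\bar v,\bar q,\bar r$. Fix $b\ge1$ and put $A:=7b$. A subspace $X$ is called \emph{$\delta$-accurate} if $J(u)-\sup_XD\le A^2\delta^2$.

The next result shows that the individual state errors $r_k$ need not be small. Only their mean matters.

\begin{Proposition}\label{pr:avg}
Let $X_1$ be $2\delta$-accurate. Then
\begin{equation}\label{eq:range}
J(u)-9A^2\delta^2\le L_X\le J(u),\quad\forall X\supset X_1 .
\end{equation}
Let $\en{y(\bar v)-\tilde y}\le\delta$. If $\en{\bar r}\le b\delta$, then
\begin{equation}\label{eq:test}
\Jl(\bar v,\tilde y)+\delta^2-L_m\le A^2\delta^2 .
\end{equation}
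Whenever (\ref{eq:test}) holds, $\bar v$ is certified with accuracy $A\delta$ and $X_m$ is $\delta$-accurate.
\end{Proposition}

\begin{proof}
The bounds $D-\delta^2\le D^\delta\le D\le J(u)$ and $4A^2+1\le9A^2$ give (\ref{eq:range}). By (\ref{eq:up}) with $q=q_1$,
\[
\en{q_k-q_1}^2\le L_k-L_1\le9A^2\delta^2 .
\]
Since $y(\bar v)=\bar q+\bar r$ and $\bar r\perp q_1$, convexity and (\ref{eq:up}) yield
\begin{align*}
J^\delta(\bar v)=\Jl^\delta(\bar v,y(\bar v))
&\le\frac1m\sum_k\Jl^\delta(v_k,y(\bar v))
\le L_m+2a(\bar r,\bar q+\bar r)-\en{\bar r}^2\\
&=L_m+2a(\bar r,\bar q-q_1)+\en{\bar r}^2 .
\end{align*}
If $\en{\bar r}\le b\delta$, the left side of (\ref{eq:test}) is therefore at most $(6Ab+b^2+2)\delta^2\le A^2\delta^2$. The last assertion follows from (\ref{eq:cert}) and $L_m\le D(q_m)$.
\end{proof}

The mean $\bar r$ can be controlled by solving the state equation for block averages of the controls. Let $m=2^\Lambda$. For $1\le k<m$, write the largest power of two dividing $k$ as $h(k)=2^{-j(k)}m$, and let
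\[
\bar v_k:=\frac1{h(k)}\sum_{l=k-h(k)+1}^{k}v_l\in\Uad .
\]
For each $j=1,\dots,\Lambda$ there are $2^{j-1}$ indices with $j(k)=j$. The dyadic splitting in the next proof is the one used in the Rademacher--Menshov inequality and in \cite{CK}.

\begin{Proposition}\label{pr:dyadic}
For $m=2^\Lambda$,
\begin{equation}\label{eq:dyadic}
\en{\bar r}\le\frac{\max_k\en{r_k}}{\sqrt m}
+\sum_{j=1}^{\Lambda}2^{-j}\Big(\sum_{j(k)=j}\dist^2\big(y(\bar v_k),X_{k+1}\big)\Big)^{1/2}.
\end{equation}
\end{Proposition}

\begin{proof}
The projections $Q_l:=P_{X_{l+1}}-P_{X_l}$, $l<m$, and $Q_m:={\rm Id}-P_{X_m}$ have mutually orthogonal ranges, and $r_i=\sum_{l\ge i}Q_ly(v_i)$. Every pair $i<l$ belongs to exactly one rectangle
\[
(k-h(k),k]\times(k,k+h(k)],
\]
namely the one for which $k\in[i,l)$ has the largest $h(k)$. Since $y$ is affine,
\[
\bar r=\frac1m\sum_{l=1}^mQ_lr_l+\sum_{j=1}^{\Lambda}2^{-j}\sum_{j(k)=j}\Big(\sum_{l=k+1}^{k+h(k)}Q_l\Big)y(\bar v_k).
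\]
The terms of the first sum are orthogonal. For fixed $j$, the operators in parentheses are projections with mutually orthogonal ranges, and the one with index $k$ vanishes on $X_{k+1}$. This gives (\ref{eq:dyadic}).
\end{proof}

\subsection{Upper estimates for the work}

In this subsection $b=10$ and $A=70$. The instruction ${\rm Call}(v,\eta)$ asks the solver for the state of $v$ and adds the reply to the current space $X$. One round of the method is given as Algorithm \ref{alg:round}, where $n=n(\delta)$ and $I=I(\delta)$. It has two variants.

\emph{Variant (R).} Let $c_i:=c(2^i\delta)$ and
\[
N_i:=\Big\lceil3\cdot2^i\min\big\{\sqrt{W(\delta)/c_i},\,2^I\big\}\Big\rceil,\quad i=0,\dots,I,\qquad m:=N_I .
\]
These numbers are non-decreasing, and
\begin{equation}\label{eq:Ni}
\sum_i\frac{4^i}{N_i}\le\frac13+\frac23=1,\qquad\sum_iN_ic_i\le4W(\delta),\qquad\sum_iN_i\le6n .
\end{equation}

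\emph{Variant (D).} For a price $c(\eta)=c_0\eta^{-\gamma}$, let $m:=n=2^\Lambda$ and
\begin{equation}\label{eq:beta}
\omega_j:=2^{j(1-\gamma/2)/(1+\gamma)},\qquad\beta_j:=\omega_j\Big/\sum_{l=1}^{\Lambda}\omega_l,\qquad
\eta_k:=\beta_{j(k)}2^{j(k)/2}\delta .
\end{equation}

\begin{algorithm}[tb]
\caption{One round with the parameter $\delta$}\label{alg:round}
\begin{algorithmic}
\STATE {\bf input:} a $2\delta$-accurate space $X$; set $\rho:=2^I\delta$
\FOR{$k=1$ {\bf to} $m$}
\REPEAT
\STATE $X_k:=X$; compute $v_k,q_k,L_k$ from (\ref{eq:red}); ${\rm Call}(v_k,\rho)$
\UNTIL{$\en{P_Xy(v_k)-q_k}\le\rho$}
\STATE (R): draw $\xi_k$ uniformly from $(0,1)$; for $i=I-1,\dots,0$, ${\rm Call}(v_k,2^i\delta)$ if $\xi_k\le N_i/m$
\STATE (D): if $k<m$, ${\rm Call}(\bar v_k,\eta_k)$
\ENDFOR
\STATE ${\rm Call}(\bar v,\delta)$, with the reply $\tilde y$
\STATE {\bf output:} $X$, $\bar v$, and the result of the test (\ref{eq:test})
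\end{algorithmic}
\end{algorithm}

A \emph{stage} repeats rounds with the same $\delta$ until (\ref{eq:test}) holds. The complete method starts with $X=\{0\}$ and ${\rm Call}(v^\circ,\eps)$. Then (\ref{eq:cert}) with $q=0$ provides an integer $l\ge0$ for which $X$ is $2^{l+1}\eps$-accurate. Stages are run for
\[
\delta=2^l\eps,\ 2^{l-1}\eps,\ \dots,\ 2^{-7}\eps .
\]
By Proposition \ref{pr:avg}, each stage supplies the input of the next one, and the final control is certified with accuracy $\eps$.

A pass through the inner loop is \emph{rejected} if the exit condition fails. After the accepted pass,
\begin{equation}\label{eq:rk}
\en{r_k}^2=\en{P_Xy(v_k)-q_k}^2+\dist^2(y(v_k),X)\le2\rho^2=2n\delta^2 .
\end{equation}
Rejections are counted by a determinant argument, as in the analysis of greedy reduced bases \cite{DPW}.

\begin{Proposition}\label{pr:rej}
A stage contains at most $18A^2e^{2p}n(\delta)$ rejected passes.
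\end{Proposition}

\begin{proof}
Consider the first $t\ge n$ rejected passes. If the $j$th of them enlarges $X$ to $X'$, let $g_j$ be the normalized vector $P_{X'}r_X$. Then $g_j\perp X$ and $a(r_X,g_j)>\rho$. In particular, $g_1,\dots,g_t$ are orthonormal.

Apply the Gram--Schmidt process, without normalization, to $g_1,\dots,g_t$ with respect to the norm
\[
|z|_\kappa^2:=\en{z}^2+\kappa^{-1}\|S^*z\|^2 .
\]
It gives vectors $z_j\in g_j+X\subset X'$, so $a(r_X,z_j)>\rho$. By (\ref{eq:down}) for the best multiple of $z_j$,
\[
L_{X'}\ge L_X+\rho^2/|z_j|_\kappa^2 .
\]
The product of the numbers $|z_j|_\kappa^2$ is the Gram determinant of $g_1,\dots,g_t$ in this norm. The min-max principle, (\ref{eq:sing}) and (\ref{eq:n}) give
\[
\prod_{j=1}^t|z_j|_\kappa^2\le\prod_{j=1}^t\Big(1+n^2\Big(\frac nj\Big)^{2p}\Big)
\le(2n^2)^t\Big(\frac{n^n}{n!}\Big)^{2p}\le(2e^{2p}n^2)^t .
\]
The value $L_X$ never decreases during the stage. Thus (\ref{eq:range}) and the inequality of arithmetic and geometric means yield
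\[
9A^2\delta^2\ge\rho^2\sum_j|z_j|_\kappa^{-2}\ge\frac{n\delta^2t}{2e^{2p}n^2}. \qedhere
\]
\end{proof}

\begin{Theorem}\label{th:rand}
Assume (\ref{eq:sing}) and (\ref{eq:price}). For every solver, the method with variant (R) terminates almost surely and returns a control certified with accuracy $\eps$. The expected work is at most $CW(\eps)$, and the expected number of calls in each stage is at most $Cn(\eps)$. The constant depends only on $p,\gamma_0,\gamma_1$.
\end{Theorem}

\begin{proof}
Consider one round, conditionally on everything before it. In step $k$, let $X_k^{I+1}:=X_k$, and let $X_k^i$, $0\le i\le I$, be the space that would be obtained after the calls with the tolerances $2^I\delta,\dots,2^i\delta$. These spaces are determined before $\xi_k$ is drawn. Decompose
\[
r_k=\sum_{i=0}^Id_{k,i}+t_k,\qquad d_{k,i}:=\big(P_{X_k^i}-P_{X_k^{i+1}}\big)y(v_k).
\]
Then $\en{t_k}\le\delta$ and $\en{d_{k,i}}\le2^{i+1}\delta$. For $i=I$ the latter bound follows from the exit condition. Define
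\[
\hat r_k:=\sum_{i=0}^I\frac m{N_i}\,\mathbf 1_{\{\xi_k\le N_i/m\}}\,d_{k,i}.
\]
Given the history before $\xi_k$, the mean of $\hat r_k$ is $r_k-t_k$. The vectors $d_{k,i}$ are orthogonal, so (\ref{eq:Ni}) gives
\[
\E\en{\hat r_k}^2\le\sum_i\frac m{N_i}4^{i+1}\delta^2\le4m\delta^2 .
\]
Only the calls actually made contribute to $\hat r_k$. Hence $\hat r_k$ is orthogonal to $X_k$ and lies in the space present at the end of step $k$. The vectors $\hat r_1,\dots,\hat r_m$ are therefore pairwise orthogonal in every realization. On the other hand, $r_k-t_k-\hat r_k$ are martingale differences with second moments at most $4m\delta^2$. Consequently,
\[
\big(\E\en{\bar r}^2\big)^{1/2}\le2\delta+2\delta+\delta=5\delta .
\]
By Markov's inequality and Proposition \ref{pr:avg}, the round passes the test with probability at least $3/4$.

Apart from rejected passes, a round has expected work $\sum_iN_ic_i+c(\delta)\le5W(\delta)$ and at most $6n+1$ calls on average. Since $nc_I\le W(\delta)$, Proposition \ref{pr:rej} bounds the work of all rejected passes of the stage by $CW(\delta)$. Summation over the stages by (\ref{eq:Wdouble}) completes the proof.
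\end{proof}

\begin{Theorem}\label{th:det}
Assume (\ref{eq:sing}), and let $c(\eta)=c_0\eta^{-\gamma}$ with $\gamma>0$. For every solver, the deterministic method with variant (D) returns a control certified with accuracy $\eps$. With $n=n(\eps)$, each stage has at most $Cn$ calls, and the total work is at most
\[
Cn^{1-\gamma/2}c(\eps)\quad(\gamma<2),\qquad
C(1+\log n)^3c(\eps)\quad(\gamma=2),\qquad
Cc(\eps)\quad(\gamma>2).
\]
The constant depends only on $p$ and $\gamma$.
\end{Theorem}

\begin{proof}
Consider one stage, with $n=n(\delta)$. By construction, $\dist(y(\bar v_k),X_{k+1})\le\eta_k$. Hence (\ref{eq:dyadic}) and (\ref{eq:rk}) give
\[
\en{\bar r}\le\sqrt2\,\delta+\sum_j\beta_j\delta\le3\delta,
\]
and the first round passes the test. The calls for the block averages cost
\begin{equation}\label{eq:detcost}
\sum_{k}c(\eta_k)=\frac{c(\delta)}2\sum_{j=1}^\Lambda\omega_j^{1+\gamma}\beta_j^{-\gamma}
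=\frac{c(\delta)}2\Big(\sum_{j=1}^{\Lambda}\omega_j\Big)^{1+\gamma}.
\end{equation}
The last factor is at most $Cn^{1-\gamma/2}$, $\Lambda^3$ or $C$ in the three cases. By Proposition \ref{pr:rej}, the calls with the tolerance $\rho$ cost at most $Cn\,c(\sqrt n\,\delta)=Cn^{1-\gamma/2}c(\delta)$. The test costs $c(\delta)$. Finally, $n(\delta)\le4^7n(\eps)$ in all stages, and the prices $c(\delta)$ form a geometric sequence.
\end{proof}

\subsection{Lower estimate for the work}

The problem constructed below is a sum of chains of the type used in \cite{Nesterov}, one chain for each tolerance level. The links are hidden by random signs, in the spirit of \cite{WS}. The box constraints prevent a method from amplifying a single link so that a rough solve would detect it.

\begin{Theorem}\label{th:low}
Let $\alpha,R,\sigma,p,\eps$ be such that $n(\eps)\ge4^6$, and assume (\ref{eq:price}). Consider a method, possibly randomized, which for every problem with these parameters and every solver returns $v\in\Uad$ with $\err(v)\le\eps$ with probability at least $1/2$. Then its expected work is at least $W(\eps)/C$ for some problem and some solver, where $C$ depends only on $\gamma_0,\gamma_1$. The problem can be chosen with
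\[
U=L^2(0,1),\qquad\Uad=\{v:\ |v|\le R_0\ \textrm{a.e.}\},\qquad R_0:=\frac{\eps}{2\sqrt{\kappa(\eps)}} .
\]
\end{Theorem}

\begin{proof}
\emph{The problem.} Write $n=n(\eps)$, $\kappa=\kappa(\eps)$, $c_i=c(2^i\eps)$ and $I'=I(\eps)-6$. Let
\[
\Sigma:=\sum_{i=0}^{I'}2^i\sqrt{c_i}\ge2^{-7}\sqrt{W(\eps)},\qquad\beta_i:=2^i\sqrt{c_i}/\Sigma .
\]
Only the levels $i\le I'$ with $\beta_i\ge2^{i-I'}/8$ are used. Their weights $\beta_i$ add up to at least $3/4$. For these levels, set
\[
\rho_i:=2^{i+3}\eps,\qquad N_i:=\lceil4^i/\beta_i\rceil\le2\cdot4^i/\beta_i,\qquad K:=\sum_i4N_i\le2^74^{I'},
\]
and put $\rho_*:=2^{I'+3}\eps$.

Assign disjoint subintervals of $(0,1)$, of length $1/K$, to the pairs $(i,j)$ with $1\le j<4N_i$. Divide each of them into $Z$ equal cells, where $Z$ is chosen below. Let $\phi_{i,j}$ take independent uniformly distributed signs on the cells of its interval and vanish elsewhere. Define
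\[
x_{i,j}(v):=\frac K{R_0}\int_0^1\phi_{i,j}v,\qquad x_{i,0}:=1,\qquad x_{i,4N_i}:=0 .
\]
On $\Uad$, the coordinates with $1\le j<4N_i$ range independently over $[-1,1]$. Let $V$ have the orthonormal basis $f_{i,j}$, $0\le j<4N_i$. Take $u^d=0$, and choose $\ell$ and $B$ so that
\[
y(v)=\sum_i\rho_i\sum_{j=0}^{4N_i-1}\big(x_{i,j}(v)-x_{i,j+1}(v)\big)f_{i,j}.
\]
The rank of $S$ is at most $K\le n/4$, and
\[
\|S\|\le2\rho_*\sqrt K/R_0\le2^94^{I'}\sqrt\kappa\le(n/4)\sqrt\kappa\le\sigma(n/4)^{-p}.
\]
The last step uses the minimality of $n$. Hence (\ref{eq:sing}) holds. Moreover, $2R_0\le R$ and $\alpha R_0^2\le\eps^2/4$. All admissible states have norm at most $\eta_+:=2\rho_*\sqrt K$, and $\eta_+\ge4\rho_*$.

\emph{The solver.} The solver keeps counters $k_i$, initially zero. If $\eta\ge\eta_+$, it returns zero. Otherwise it increases $k_i$ by one for each level with $\eta<4\rho_i$, and forms the projection of $y(v)$ onto the span of all $f_{i,j}$ with $j<k_i$. It returns this truncated state if the tolerance is met, and $y(v)$ if not.

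The pattern $\phi_{i,j}$ is called \emph{disclosed} when $j\le k_i$. All the information obtained from truncated states depends only on disclosed patterns. Set
\[
w:=2^{-1-5\gamma_1}(1-2^{-\gamma_0})\Sigma^2 .
\]
Consider an auxiliary run in which the truncated state is always returned for $\eta<\eta_+$, and which is stopped before the work reaches $w$. It contains at most $T:=w/c(\eta_+)$ calls with $\eta<\eta_+$. All its tolerances exceed any fixed $\eta_->0$ with $c(\eta_-)\ge w$. The numbers $T$ and $\eta_-$ do not depend on $Z$.

When the method chooses a control $v$ in this run, the undisclosed patterns are still independent and uniformly distributed, conditionally on its information. Each corresponding coordinate $x_{i,j}(v)$ has conditional second moment at most $1/Z$. Let
\[
\vartheta:=\min\{1/8,\ \eta_-/(2\eta_+)\},\qquad Z\ge4(T+1)K/\vartheta^2 .
\]
By Chebyshev's inequality, the following event has probability at least $3/4$: for each call with $\eta<\eta_+$, and for the output, all coordinates undisclosed at the time of the choice are at most $\vartheta$ in absolute value.

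On this event the truncated states meet their tolerances. Indeed, a level whose counter is not increased omits at most one component involving a disclosed coordinate or $x_{i,0}$. The squares of these components add up to at most
\[
\sum_{4\rho_i\le\eta}4\rho_i^2\le\eta^2/3 .
\]
The squares of all other omitted components add up to at most $4\vartheta^2\rho_*^2K\le\eta^2/4$. Thus the actual and the auxiliary run agree until the latter stops.

\emph{The work.} Suppose that, on this event, the method finishes with work less than $w$ and $\err(v)\le\eps$. The contribution of level $i$ to $\en{y(v)}^2$ has the minimal value $\rho_i^2/(4N_i)$, and an admissible control attains these values for all levels at once. If finally $k_i<N_i$, then $|x_{i,N_i}(v)|\le1/8$. By the Cauchy--Schwarz inequality, the contribution is then at least $3\rho_i^2/(4N_i)$. It exceeds the minimum by at least $\rho_i^2/(2N_i)\ge16\beta_i\eps^2$. Therefore
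\[
\eps^2\ge\err^2(v)\ge16\eps^2\sum_{k_i<N_i}\beta_i-\eps^2/4,
\]
and the levels with $k_i\ge N_i$ have total weight at least $1/2$. By (\ref{eq:price}), the price of every call satisfies
\[
c(\eta)\ge(1-2^{-\gamma_0})\sum_{4\rho_i>\eta}c(4\rho_i)\ge(1-2^{-\gamma_0})2^{-5\gamma_1}\sum_{4\rho_i>\eta}c_i .
\]
Since $N_ic_i\ge\beta_i\Sigma^2$, summation over the calls shows that the work is at least $w$. This is a contradiction.

Hence the method succeeds with work less than $w$ with probability at most $1/4$. It succeeds with probability at least $1/2$, so its expected work, averaged over the signs, is at least $w/4$. The same is then true for some fixed choice of the signs.
\end{proof}

\begin{Remark}
Theorem \ref{th:low} does not require a certificate, so guaranteed error control costs at most a constant factor. It also shows that Theorem \ref{th:det} is sharp for $\gamma\ne2$. It is a statement about the whole class of problems and about prices that depend only on the tolerance, not about any particular differential equation.
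\end{Remark}

\section{Adaptive meshes and examples}\label{se:mesh}

\subsection{Adaptive meshes}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain, $V=H_0^1(\Omega)$ and $a(q,z)=(\nabla q,\nabla z)_{L^2(\Omega)}$. The data $U,B,\ell,\Uad$ and $\alpha$ remain as in Section \ref{se:mod}. Meshes are generated by newest vertex bisection from a conforming mesh $\T_0$ satisfying the labelling condition of \cite{Stevenson}. The space $X(\T)\subset V$ consists of the Lagrange elements of a fixed degree $\nu\ge1$ on $\T$.

Assume that there are $M,s>0$ such that
\begin{equation}\label{eq:class}
\min_{\#\T-\#\T_0\le N}\dist\big(y(v),X(\T)\big)\le M(N+1)^{-s},\quad\forall v\in\Uad,\ N=0,1,\dots
\end{equation}
The best mesh may be different for every $v$. It is not enough to take a good mesh for $y(u)$, because a discrete control can lower the minorant by moving its state to a region that the mesh does not resolve.

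A \emph{tree} is a finite set $F$ of bisected simplices containing all ancestors of its members. It defines a partition of $\Omega$, not necessarily conforming. Let $\T(F)$ be its smallest conforming refinement and $X(F):=X(\T(F))$. These spaces increase with $F$. Define the seminorm $e(\cdot,F)$ by
\[
e^2(z,F):=\sum_{E}\min_{\varphi\in\mathbb P_\nu}\|\nabla(z-\varphi)\|^2_{L^2(E)},
\]
where $E$ runs over the partition. The closure estimate \cite{BDD,Stevenson} and the localization of best errors \cite{Veeser} state that
\begin{equation}\label{eq:facts}
\#\T(F)-\#\T_0\le C_1\#F,\qquad\dist(z,X(F))\le C_2\,e(z,F),\quad\forall z\in V,
\end{equation}
with constants depending only on $\T_0$ and $\nu$. Let $\Delta_Ez$ be the difference between the $L^2(E)$-projections of $\nabla z$ onto the gradients of polynomials of degree $\nu$ on the two children of $E$ and on $E$ itself. Orthogonality and density of piecewise constants give
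\begin{equation}\label{eq:details}
e^2(z,F)=\sum_{E\notin F}\|\Delta_Ez\|_{L^2(E)}^2,
\end{equation}
where $E$ now runs over all simplices that bisection can generate, including those of $\T_0$.

Convexity of $\Uad$ forces any finite family of admissible states to share a mesh.

\begin{Proposition}\label{pr:common}
Assume (\ref{eq:class}). For any $v_1,\dots,v_H\in\Uad$ and any integer $N\ge0$ there is a tree $F$ with
\[
\#F\le24N,\qquad\sum_{l=1}^He^2(y(v_l),F)\le2H^2M^2(N+1)^{-2s}.
\]
\end{Proposition}

\begin{proof}
Let $\varsigma_l$ be independent uniformly distributed signs and $z:=\sum_l\varsigma_ly(v_l)$. Collecting equal signs gives $z=H_+y(v_+)-H_-y(v_-)$ with $v_\pm\in\Uad$ and $H_++H_-=H$. By (\ref{eq:class}), there is a tree $F_\varsigma$ with
\[
\#F_\varsigma\le2N,\qquad e(z,F_\varsigma)\le HM(N+1)^{-s}.
\]
Let $F$ consist of the simplices that belong to $F_\varsigma$ with probability at least $1/12$. It is a tree, and $\#F\le24N$.

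For $E\notin F$, put $\mu_E:=\sum_l\|\Delta_Ey(v_l)\|^2=\E\|\Delta_Ez\|^2$. Expanding the fourth power gives $\E\|\Delta_Ez\|^4\le3\mu_E^2$. The Cauchy--Schwarz inequality then yields
\[
\E\big[\mathbf 1_{\{E\in F_\varsigma\}}\|\Delta_Ez\|^2\big]\le\mu_E/2 .
\]
By (\ref{eq:details}), $\sum_{E\notin F}\mu_E\le2\,\E\,e^2(z,F_\varsigma)$, which is the assertion.
\end{proof}

One stage of the adaptive method is given as Algorithm \ref{alg:mesh}. There, $m=2^\Lambda$ is the least power of two with $m\ge2(M/\delta)^2$. The tolerances are $\eta_k=\beta_{j(k)}2^{j(k)/2}\delta$. If $s<1/2$, the weights $\beta_j$ are those of (\ref{eq:beta}) with $\gamma=1/s$. If $s\ge1/2$, let
\[
\beta_j:=\frac1\Lambda,\qquad N:=\big\lceil(M\Lambda/\delta)^{1/s}\big\rceil,\qquad\tau^2:=\frac{\delta^2}{N\Lambda^2},
\]
and
\[
\Phi_k(F):=\tau^2\#(F\setminus F_1)+\sum_{l\le k}4^{-j(l)}e^2(\tilde y_l,F).
\]
Thus the element-wise errors of all block averages are accumulated before they decide on a refinement. The minimizations over trees are finite problems of tree approximation (cf.\ \cite{BD}).

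\begin{algorithm}[tb]
\caption{One stage of adaptive refinement with the parameter $\delta$}\label{alg:mesh}
\begin{algorithmic}
\STATE {\bf input:} a tree $F_1$ such that $X(F_1)$ is $2\delta$-accurate
\FOR{$k=1$ {\bf to} $m$}
\STATE compute $v_k,q_k,L_k$ from (\ref{eq:red}) on $X_k:=X(F_k)$
\IF{$k<m$}
\STATE obtain $\tilde y_k$ with $\en{y(\bar v_k)-\tilde y_k}\le\eta_k$ from any solver
\STATE if $s<1/2$: $F_{k+1}:=F_k\cup F$, where $F$ is a smallest tree with $e(\tilde y_k,F)\le2\eta_k$
\STATE if $s\ge1/2$: $F_{k+1}$ minimizes $\Phi_k$ among the trees containing $F_k$
\ENDIF
\ENDFOR
\STATE {\bf output:} $F_m$, $\bar v$, $q_m$, and $\tilde y$ with $\en{y(\bar v)-\tilde y}\le\delta$
\end{algorithmic}
\end{algorithm}

Take $b:=2+6C_2$ and $A=7b$. The complete method starts with the empty tree. It runs stages for $\delta=2^l\eps/A$, beginning with the value in $(M/2,M]$ and halving down to $\eps/A$.

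\begin{Theorem}\label{th:mesh}
Assume (\ref{eq:class}) with known $M$ and $s$, and let $0<\eps\le M$. The adaptive method returns a control certified with accuracy $\eps$. The lower bound in the certificate is $D(q)$ with $q\in X(\T)$, where the final mesh $\T$ refines the meshes of all reduced problems and satisfies
\[
\#\T-\#\T_0\le C\Big(\frac M\eps\Big)^{1/s}\times
\begin{cases}1,&s<1/2,\\ \big(\log(2M/\eps)\big)^{1+1/s},&s\ge1/2.\end{cases}
\]
The constant depends only on $\T_0$, $\nu$ and $s$. It is independent of $\alpha$, $\Uad$ and $B$.
\end{Theorem}

\begin{proof}
By (\ref{eq:class}) with $N=0$, $\en{r_X}\le M$ whenever $X\supset X(\T_0)$. In the first stage, for $X=X(\T_0)$,
\[
J(u)\le J^\delta(v_X)+\delta^2\le L_X+M^2+\delta^2\le\sup_XD+5\delta^2,
\]
so the initial space is $2\delta$-accurate. By Proposition \ref{pr:avg}, it suffices to prove $\en{\bar r}\le b\delta$ in every stage and to count the bisections. From (\ref{eq:dyadic}), (\ref{eq:facts}) and $\sum_j\beta_j=1$,
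\begin{equation}\label{eq:rmesh}
\en{\bar r}\le2\delta+C_2\sum_{j=1}^\Lambda\Big(\sum_{j(k)=j}4^{-j}e^2(\tilde y_k,F_{k+1})\Big)^{1/2}.
\end{equation}

Let $s<1/2$. Then (\ref{eq:rmesh}) gives $\en{\bar r}\le(2+2C_2)\delta$. By (\ref{eq:class}), the tree added in step $k$ has at most $(M/\eta_k)^{1/s}$ members. The computation (\ref{eq:detcost}) with $\gamma=1/s>2$ bounds their total number by $C(M/\delta)^{1/s}$.

Let $s\ge1/2$. First, $F_{k+1}$ minimizes $\Phi_k$ among all trees containing $F_1$. This is clear for $k=0$. If it holds for $k-1$ and $F\supset F_1$, then (\ref{eq:details}) gives
\[
\Phi_{k-1}(F\cup F_k)=\Phi_{k-1}(F)+\Phi_{k-1}(F_k)-\Phi_{k-1}(F\cap F_k)\le\Phi_{k-1}(F).
\]
Since $e(\tilde y_k,\cdot)$ decreases under refinement, also $\Phi_k(F\cup F_k)\le\Phi_k(F)$. This completes the induction. It follows that
\[
\Phi_k(F_{k+1})\ge\Phi_{k-1}(F_k)+4^{-j(k)}e^2(\tilde y_k,F_{k+1}).
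\]
Summing these inequalities, as in the ``be the leader'' argument of \cite{KaVe}, gives
\begin{equation}\label{eq:btl}
\sum_k4^{-j(k)}e^2(\tilde y_k,F_{k+1})\le\Phi^*:=\Phi_{m-1}(F_m),\qquad\tau^2\#(F_m\setminus F_1)\le\Phi^* .
\end{equation}

For each $j$, apply Proposition \ref{pr:common} to the $2^{j-1}$ controls $\bar v_k$ with $j(k)=j$. It gives a tree $F^j$ with $\#F^j\le24N$ and
\[
\sum_{j(k)=j}4^{-j}e^2(\tilde y_k,F^j)
\le2\sum_{j(k)=j}4^{-j}\big(e^2(y(\bar v_k),F^j)+\eta_k^2\big)\le\frac{2\delta^2}{\Lambda^2}.
\]
Comparison with $F_1\cup F^1\cup\dots\cup F^\Lambda$ shows that $\Phi^*\le26\delta^2/\Lambda$. Now (\ref{eq:rmesh}), (\ref{eq:btl}) and the Cauchy--Schwarz inequality yield
\[
\en{\bar r}\le2\delta+C_2\sqrt{\Lambda\Phi^*}\le b\delta,\qquad\#(F_m\setminus F_1)\le26N\Lambda .
\]

In both cases the bounds for the stages grow at least geometrically as $\delta$ is halved. Summation and (\ref{eq:facts}) complete the proof.
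\end{proof}

\begin{Remark}
If $\Uad=\{u\}$, then $J(u)-\max_XD=\dist^2(y(u),X)$. Hence the exponent $1/s$ cannot be improved under (\ref{eq:class}). Theorem \ref{th:mesh} bounds the size of the meshes on which control problems are solved. It does not bound the number of arithmetic operations.
\end{Remark}

\subsection{Examples}

In both examples $\Omega=(0,1)^d$, $U=L^2(\Omega)$, and the state solves $-\Delta y=f+v$ with zero boundary values and $f\in L^2(\Omega)$.

\begin{Example}
Let $\Uad$ be any closed convex set bounded in $L^2(\Omega)$. The singular values of $S$ are the inverse square roots of the Dirichlet eigenvalues. Thus $p=1/d$, and $n(\eps)$ has the order $\kappa(\eps)^{-d/(2d+2)}$ for small $\kappa(\eps)$. The states are bounded in $H^2(\Omega)$, so a solver of linear complexity for linear elements has the price $c_0\eta^{-d}$. For $d=3$, the solver work is that of a bounded number of solves with the tolerance $\eps$, uniformly in $\alpha\ge0$. For $d=2$, Theorem \ref{th:rand} gives $O((1+\log n)^2)$ such solves.
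\end{Example}

\begin{Example}
Let $d=3$, $\nu=1$, $\alpha>0$, and let $\Uad$ be any closed convex subset of $L^2(\Omega)$ that is bounded in $L^r(\Omega)$ for some $6/5<r<2$. By odd reflection and the Calder\'on--Zygmund inequality, the states are bounded in $W^{2,r}(\Omega)$. Hence (\ref{eq:class}) holds with $s=1/3$ (see, e.g., \cite{GM}), and $M$ does not depend on $\alpha$. Theorem \ref{th:mesh} gives a guaranteed cost gap $O(N^{-2/3})$ with $N$ elements, uniformly in $\alpha$. The corresponding interpolation estimate on quasi-uniform meshes gives only $O(N^{2/r-5/3})$.
\end{Example}

Two logarithmic factors remain undecided. For $\gamma=2$, the deterministic bound of Theorem \ref{th:det} exceeds the lower bound by the factor $\log n$, and it is not known whether the logarithm in Theorem \ref{th:mesh} is necessary. It is also a matter of further study to solve the reduced problems cheaply enough for the estimates to extend to the total arithmetic work.

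\end{document}
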